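\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\begin{document}

\begin{center}
\textbf{\large Which Priors Preserve Two-Fund Separation?\\[2pt]
Multi-Period Portfolio Choice with Normal Returns\\[2pt] of Unknown Mean and Covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study investors who maximize the expected concave utility of terminal wealth in discrete time while learning the mean $\mu$ and the covariance matrix $\Sigma$ of $k\ge2$ normal excess returns. The risk-free rate is constant and short sales are allowed. Among the priors with a smooth positive density and finite fourth predictive moments in large samples, we determine all those under which investors of every utility and horizon need only one common risky fund. They are exactly the normal-inverse-Wishart kernels multiplied by a function of the generalized variance $|\Sigma|$ and the squared Sharpe ratio $\mu^\top\Sigma^{-1}\mu$. The fund is explicit, and it contains the whole hedging demand caused by learning. Under Jeffreys' prior and the conjugate prior, the Bayesian dynamic program therefore reduces exactly to one control and two state variables, for any number of assets. Under every prior of the class considered that is not of this form, separation already fails among investors who look at most two periods ahead. Finally, under each of the separating priors an investor with exponential utility holds no risky asset.
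\end{abstract}

\section{Introduction}

The separation theorem of Tobin (1958) says that investors differ only in how they divide their wealth between the risk-free asset and one risky fund. It turns a problem with many assets into a problem with one, and it underlies the capital asset pricing model. For a known return distribution its scope is well understood. Cass and Stiglitz (1970) found the utilities for which it holds, and Ross (1978) found the distributions (see also Chamberlain (1983)). Continuous-time versions are due to Chamberlain (1988) and Schachermayer, S\^{\i}rbu and Taflin (2009). When investment opportunities change randomly, further funds are in general needed to hedge the changes (Merton (1973)).

In practice the mean $\mu$ and the covariance matrix $\Sigma$ of the excess returns are unknown. Bauder, Bodnar, Parolya and Schmid (2017) start from the multi-period portfolio that is optimal for an exponential utility and known parameters, a multiple of $\Sigma^{-1}\mu$. They derive its posterior distribution under Jeffreys' prior and the conjugate prior, and they name other utilities as a topic for further work. Their analysis leads to three questions. (i) An estimate of the optimal weights ignores that future returns will move the posterior. Does it have the right composition for an investor who takes this into account? (ii) The dynamic program of such an investor has $1+k(k+3)/2$ state variables, which is 91 for the twelve stocks of their study. Can it be reduced? (iii) The two priors are used because they are tractable and popular. Is there an economic property that singles them out?

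Earlier work gives partial answers. For one period, the predictive distribution under the two priors is a multivariate $t$-distribution, so separation holds (see Klein and Bawa (1976)). For several periods, the problem has been solved in continuous time, where $\Sigma$ is known and only $\mu$ is learned; see Brennan (1998), Karatzas and Zhao (2001), De Franco, Nicolle and Pham (2018) and Bismuth, Gu\'eant and Pu (2019). Discrete-time problems in which all parameters are learned have been treated by simulation (Brandt, Goyal, Santa-Clara and Stroud (2005)). We know of no description of the priors on $(\mu,\Sigma)$ that preserve separation.

We give this description for normal returns on $k\ge2$ assets, a constant risk-free rate, and priors with a smooth positive density that satisfy a fourth-moment condition. Separation holds for all horizons and all concave utilities if and only if
\[
\pi(\mu,\Sigma)=g\big(|\Sigma|,\mu^\top\Sigma^{-1}\mu\big)\exp\Big\{b^\top\Sigma^{-1}\mu-\tfrac12\tr(B\Sigma^{-1})\Big\}
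\]
for a function $g$, a vector $b$ and a positive semidefinite matrix $B$. This answers the three questions. Under the two classical priors the Bayes estimate has the optimal composition at every date, the dynamic program needs two state variables, and the freedom in $g$ is the only way to leave the conjugate family without losing separation. The result is an economic counterpart of the theorem of Diaconis and Ylvisaker (1979), who characterize conjugate priors by the linearity of a posterior mean.

Sufficiency follows from a symmetry of the posterior and from conditioning on the history of the fund, a device familiar from the work on separation cited above. Necessity is the main part of the paper. A large-sample expansion turns agreement between investors into differential equations for the logarithm of the prior. These equations have additional polynomial solutions, of the kind known as null Lagrangians (Ball, Currie and Olver (1981)). We exclude them at higher orders of the expansion, where a rotation argument removes all terms but one.

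Section 2 states the problem (Section 2.1), the separation theorem and the reduced dynamic program (Theorems \ref{th1} and \ref{th2}, Section 2.2), the characterization (Theorem \ref{th3}, Section 2.3) and the result for exponential utility (Theorem \ref{th4}, Section 2.4). Section 3 contains two applications and Section 4 a summary. All proofs are in the appendix (Section 5).

\section{Bayesian analysis of multi-period fund separation}

\subsection{The multi-period optimization problem with learning}

There are $k\ge2$ risky assets and a risk-free asset with constant gross return $R_f>0$. Given $(\mu,\Sigma)$, the vectors of excess returns are independent and $\mathcal N_k(\mu,\Sigma)$-distributed, with $\Sigma$ positive definite. We write $\theta^2=\mu^\top\Sigma^{-1}\mu$. The prior has a density $\pi$ with respect to $d\mu\,d\Sigma$ and may be improper.

At time $0$ the investor has a \emph{sample} $y_1,\dots,y_n$, by which we always mean one with a positive definite sample covariance matrix. The future excess returns are $Y_1,\dots,Y_T$, and $\cF_t$ is generated by $Y_1,\dots,Y_t$. No observation is discarded. The symbol $\E$ denotes the expectation under the posterior predictive distribution given the sample.

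If $W_t$ is the wealth and $v_t$ the vector of portfolio weights at time $t$, then the discounted holdings $h_t=R_f^{-t-1}W_tv_t$ give
\[
W_T=R_f^T(W_0+G_T),\qquad G_T=\sum_{t=0}^{T-1}h_t^\top Y_{t+1}.
\]
A \emph{strategy} is a sequence of $\cF_t$-measurable vectors $h_t\in\R^k$ such that every $h_t^\top Y_{t+1}$ is integrable. A concave utility of $W_T$ is a concave function $U:\R\to\R$ of $G_T$, so the investor's problem is
\begin{equation}\label{problem}
\sup_{h_0,\dots,h_{T-1}}\E\,U(G_T).
\end{equation}
The expectation may equal $-\infty$. We do not require $U$ to be increasing, so that the quadratic utility of mean-variance analysis is included.

We call a prior \emph{regular} if $\pi$ is infinitely differentiable and strictly positive, and if there is $n_0>k$ such that, for every sample of size $n\ge n_0$, the posterior is proper and $(|\mu|^2+\tr\Sigma)^2$ has a finite posterior mean. The last condition says that $\E|Y_1|^4<\infty$.

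A regular prior is \emph{separating} if there is a rule that assigns a vector in $\R^k$, the \emph{fund}, to each sample of size at least $n_0$ and has the following property. For every such sample, every $T$, every concave $U$ and every strategy, some strategy of the form $h_t=a_tp_t$ has at least the same expected utility. Here $a_t$ is a scalar and $p_t$ is the fund assigned to the data available at time $t$.

\subsection{Priors under which one risky fund is sufficient}

Consider the priors
\begin{equation}\label{prior}
\pi(\mu,\Sigma)=g(|\Sigma|,\theta^2)\exp\Big\{b^\top\Sigma^{-1}\mu-\tfrac12\tr(B\Sigma^{-1})\Big\},
\end{equation}
where $g\ge0$ is measurable, $b\in\R^k$, and $B$ is positive semidefinite. The conjugate prior, with $\mu|\Sigma\sim\mathcal N_k(m_0,\Sigma/r_0)$ and a density of $\Sigma$ proportional to $|\Sigma|^{-d_0/2}\exp\{-\tr(S_0\Sigma^{-1})/2\}$, is the case
\[
g(|\Sigma|,\theta^2)\propto|\Sigma|^{-(d_0+1)/2}e^{-r_0\theta^2/2},\qquad b=r_0m_0,\qquad B=S_0+r_0m_0m_0^\top.
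\]
Jeffreys' prior $|\Sigma|^{-(k+1)/2}$ corresponds to $r_0=0$, $S_0=0$ and $d_0=k$. Both are regular. Put
\begin{gather*}
s_t=b+\sum_{i=1}^ny_i+\sum_{i=1}^tY_i,\qquad A_t=B+\sum_{i=1}^ny_iy_i^\top+\sum_{i=1}^tY_iY_i^\top,\\
p_t=A_t^{-1}s_t,\qquad R_{t+1}=p_t^\top Y_{t+1},\qquad q_t=s_t^\top A_t^{-1}s_t,\qquad D_t=|A_t|,
\end{gather*}
and let $\cG_t$ be generated by $(R_i,q_i,D_i)$, $1\le i\le t$.

\begin{theorem}\label{th1}
Let the prior have the form \eqref{prior} and let the posterior be proper. Then:
\begin{enumerate}[(a)]
\item The distribution of $(R_{t+1},q_{t+1},D_{t+1})$ given $\cF_t$ depends only on $n+t$, $q_t$ and $D_t$.
\item For every strategy with gain $G_T$ there are $\cG_t$-measurable scalars $a_t$ such that $(a_tp_t)$ is a strategy with gain $\E[G_T|\cG_T]$. Its expected utility is at least as large for every concave $U$.
\end{enumerate}
\end{theorem}

No smoothness of $g$ is needed here. Learning does change the investment opportunities, and it affects the scalars $a_t$. It never gives a reason to hold a second risky fund.

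For the two classical priors the variable $D_t$ drops out, and the remaining dynamics have a simple stochastic representation. Let
\begin{gather*}
N_t=n+r_0+t,\qquad \nu_t=n+d_0-2k+t,\qquad c_t=\{N_t(N_t+1)\}^{-1/2},\\
\hat\mu_t=s_t/N_t,\qquad V_t=A_t-N_t\hat\mu_t\hat\mu_t^\top,\qquad Q_t=\hat\mu_t^\top V_t^{-1}\hat\mu_t,\qquad \tilde R_{t+1}=\hat\mu_t^\top V_t^{-1}Y_{t+1}.
\end{gather*}

\begin{theorem}\label{th2}
Let the prior be Jeffreys' prior or the conjugate prior, with $\nu_0>0$. For every concave $U$, the supremum in \eqref{problem} is unchanged if it is taken only over the strategies $h_t=a_tV_t^{-1}\hat\mu_t$ in which $a_t$ is a function of $(\tilde R_i,Q_i)_{i\le t}$. Given $\cF_t$, the pair $(\tilde R_{t+1},Q_{t+1})$ is distributed as
\[
\Bigg(Q_t+z_0\sqrt{\frac{(N_t+1)Q_t}{N_t\,\xi_1}}\ ,\quad Q_t+c_t^2-\frac{\big(c_t\sqrt{\xi_1}-z_0\sqrt{Q_t}\big)^2}{\xi_1+\xi_2+z_0^2}\Bigg),
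\]
where $z_0\sim\mathcal N(0,1)$, $\xi_1\sim\chi^2_{\nu_t}$ and $\xi_2\sim\chi^2_{k-1}$ are independent.
\end{theorem}

The vector $V_t^{-1}\hat\mu_t$ is proportional to the posterior mean of $\Sigma^{-1}\mu$, and hence to the Bayes estimate of Bauder et al.\ (2017) computed from all available data. The Bellman equation of the reduced problem is
\begin{equation}\label{bellman}
J_T(x,Q)=U(x),\qquad J_t(x,Q)=\sup_{a\in\R}\E\big[J_{t+1}(x+a\tilde R_{t+1},Q_{t+1})\,\big|\,Q_t=Q\big].
\end{equation}
The number of assets enters only through the degrees of freedom of $\xi_1$ and $\xi_2$.

\subsection{Characterization of the separating priors}

Our main result is the converse of Theorem \ref{th1}. It needs the agreement of only a small group of investors. Let $\mathcal U$ be the set of smooth utilities for which $-U''$ lies between two positive constants. Under a regular prior and for $n\ge n_0$, the optimal initial holding $h_0$ exists and is unique for $T=1$ and $U\in\mathcal U$, and also for $T=2$ and $U(x)=-(1-x)^2$ (see Section 5.2).

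\begin{theorem}\label{th3}
Let $k\ge2$. For a regular prior the following statements are equivalent.
\begin{enumerate}[(a)]
\item The prior has the form \eqref{prior}.
\item The prior is separating.
\item For every sample of size $n\ge n_0$, the optimal initial holdings of all one-period investors with $U\in\mathcal U$ and of the two-period investor with $U(x)=-(1-x)^2$ lie on one line through the origin.
\end{enumerate}
\end{theorem}

Thus, among regular priors, separation leaves room for arbitrary beliefs about two numbers: the generalized variance and the largest attainable Sharpe ratio. Beliefs about the latter are of practical interest (see Croessmann (2016)). All other prior information has to enter through $b$ and $B$, in the way that additional observations would. The implication from (c) to (b) also shows that agreement over two periods forces agreement over all horizons.

\subsection{Exponential utility}

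Expected utility can be infinite under a predictive $t$-distribution, as Geweke (2001) pointed out. For the exponential utility one might hope to avoid this by letting $g$ decay quickly. With two or more assets no regular choice of $g$ achieves it.

\begin{theorem}\label{th4}
Let $k\ge2$, let the prior be regular and separating, and let $n\ge n_0$. For $U(x)=-e^{-\gamma x}$ with $\gamma>0$, every strategy that is not almost surely zero has expected utility $-\infty$.
\end{theorem}

Hence a regular prior under which an exponential investor is willing to hold a risky asset, after some sample of size at least $n_0$, cannot be separating. The obstruction comes from extreme losses. If the exponential utility is continued linearly below some level of wealth, then bounded strategies have finite expected utility, and the reduction of Section 2.2 applies.

\section{Applications}

\subsection{Mean-variance investors}

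Take $U(x)=-(1-x)^2$ under Jeffreys' prior or the conjugate prior, with $\nu_0>2$. Then \eqref{bellman} is solved by $J_t(x,Q)=-(1-x)^2L_t(Q)$, where $L_T=1$ and
\[
L_t=\E_t[L_{t+1}]-\frac{\E_t[L_{t+1}\tilde R_{t+1}]^2}{\E_t[L_{t+1}\tilde R_{t+1}^2]},\qquad
h_t=(1-G_t)\,\frac{\E_t[L_{t+1}\tilde R_{t+1}]}{\E_t[L_{t+1}\tilde R_{t+1}^2]}\,V_t^{-1}\hat\mu_t .
\]
Here $\E_t$ is the expectation given $Q_t$, the function $L_{t+1}$ is evaluated at $Q_{t+1}$, and the ratios are read as zero if $Q_t=0$. The strategy that is optimal with full learning of $\mu$ and $\Sigma$ is thus obtained from a recursion for a function of one variable.

\subsection{Non-conjugate priors}

Theorem \ref{th3} shows that two common ways of relaxing the conjugate prior destroy separation.

\begin{corollary}\label{cor}
Let $k\ge2$ and let the prior be regular and separating.
\begin{enumerate}[(a)]
\item If $\pi(\mu,\Sigma)=\pi_1(\mu)\pi_2(\Sigma)$, then $\pi_1$ is constant.
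\item If the prior of $\mu$ given $\Sigma$ is flat or $\mathcal N_k(m_0,\Sigma/r_0)$, then the density of $\Sigma$ is $g_0(|\Sigma|)\exp\{-\tr(S\Sigma^{-1})/2\}$ for a function $g_0$ and a symmetric matrix $S$.
\end{enumerate}
\end{corollary}

Part (a) excludes, for example, a normal prior for $\mu$ that is independent of an inverse Wishart prior for $\Sigma$. Investors who share such views on expected returns, and who have seen the same data, will for some samples choose risky portfolios of different composition.

\section{Summary}

For normal returns on at least two assets and a constant risk-free rate, we have found all regular priors under which two-fund separation survives learning about the mean and the covariance matrix. They are the conjugate kernels multiplied by a function of the generalized variance and the Sharpe ratio. Under these priors the multi-period problem has one control and at most three state variables. Under Jeffreys' prior and the conjugate prior it has two state variables, and the Bayes estimate of the weights is the common fund.

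The necessity part uses that the prior density is smooth and positive. It does not cover priors on lower-dimensional models, such as exact factor models. It also uses quadratic utilities, which are not monotone. We do not know whether the two-period investor can be removed from Theorem \ref{th3}(c). The corresponding characterization for predictable returns is open as well.

\section{Appendix}

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}

\begin{proof}[Proof of Theorem \ref{th1}]
For positive definite $A$ let
\[
Z_n(s,A)=\int g(|\Sigma|,\theta^2)\,|\Sigma|^{-n/2}e^{-n\theta^2/2}\exp\Big\{s^\top\Sigma^{-1}\mu-\tfrac12\tr(A\Sigma^{-1})\Big\}\,d\mu\,d\Sigma .
\]
If $\det M=\pm1$, the map $(\mu,\Sigma)\mapsto(M\mu,M\Sigma M^\top)$ preserves $|\Sigma|$, $\theta^2$ and Lebesgue measure. Hence $Z_n(Ms,MAM^\top)=Z_n(s,A)$, and $Z_n$ depends only on $|A|$ and $s^\top A^{-1}s$.

Given $\cF_t$, the density of $Y_{t+1}$ is proportional to $Z_{n+t+1}(s_t+y,A_t+yy^\top)$. Put $X=A_t^{-1/2}Y_{t+1}$ and $e=A_t^{-1/2}s_t$, so that $|e|^2=q_t$. The Sherman--Morrison formula gives
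\begin{equation}\label{update}
R_{t+1}=e^\top X,\qquad D_{t+1}=D_t(1+|X|^2),\qquad q_{t+1}=q_t+1-\frac{(1-R_{t+1})^2}{1+|X|^2}.
\end{equation}
So the density of $X$ is a function of $(e^\top X,|X|^2)$ that is determined by $(n+t,q_t,D_t)$. Rotating $e$ onto the first axis proves (a).

Changing the sign of the component of $X$ orthogonal to $e$ preserves this density and the three quantities in \eqref{update}. Therefore
\[
\E[h_t^\top Y_{t+1}\,|\,\cF_t\vee\cG_{t+1}]=\frac{h_t^\top s_t}{q_t}R_{t+1},
\]
where the ratio is read as zero if $q_t=0$. Iterating (a) shows that $\cF_t$ and $\cG_T$ are conditionally independent given $\cG_t$. Using this at times $t+1$ and $t$, we get
\[
\E[h_t^\top Y_{t+1}|\cG_T]=\E[h_t^\top Y_{t+1}|\cG_{t+1}]=a_tR_{t+1},\qquad a_t=\E[h_t^\top s_t/q_t\,|\,\cG_t].
\]
The last conditional expectation is well defined, because $h_t^\top s_tR_{t+1}/q_t$ is integrable and $R_{t+1}\ne0$ almost surely on $\{q_t>0\}$. Summation over $t$ and Jensen's inequality give (b).
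\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We have $p_t=N_tV_t^{-1}\hat\mu_t/(1+N_tQ_t)$ and $q_t=N_t^2Q_t/(1+N_tQ_t)$. By \eqref{update}, $D_{t+1}$ is almost surely a function of $D_t,q_t,q_{t+1},R_{t+1}$. Hence $(\tilde R_i,Q_i)_{i\le t}$ generates $\cG_t$ up to null sets, and the first claim follows from Theorem \ref{th1}.

The predictive distribution is the usual multivariate $t$-distribution. Given $\cF_t$ we may write
\[
Y_{t+1}=\hat\mu_t+\sqrt{(N_t+1)/N_t}\;V_t^{1/2}X,
\]
where $\sqrt{\xi_1}X\sim\mathcal N_k(0,I)$ is independent of $\xi_1\sim\chi^2_{\nu_t}$. Then $V_{t+1}=V_t^{1/2}(I+XX^\top)V_t^{1/2}$ and $\hat\mu_{t+1}=\hat\mu_t+c_tV_t^{1/2}X$. With $e=V_t^{-1/2}\hat\mu_t$ this gives
\[
\tilde R_{t+1}=Q_t+\sqrt{(N_t+1)/N_t}\;e^\top X,\qquad Q_{t+1}=Q_t+c_t^2-\frac{(c_t-e^\top X)^2}{1+|X|^2}.
\]
It remains to write $e^\top X=z_0\sqrt{Q_t/\xi_1}$ and $|X|^2=(z_0^2+\xi_2)/\xi_1$.
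\end{proof}

\subsection{Proofs of Theorems \ref{th3} and \ref{th4}}

\begin{lemma}\label{lem1}
Let $\pi$ be continuous, positive and of the form \eqref{prior}, where $B$ is only assumed symmetric. The integral of $\exp(-h^\top\mu+h^\top\Sigma h/2)$ against the unnormalized posterior is infinite if $h\ne0$. It is also infinite if $h=0$ and $A_0$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Choose orthonormal coordinates with $h=|h|e_1$ in the first case and $(A_0)_{22}<0$ in the second. For $\sigma$ large and a small compact neighbourhood $\mathcal K$ of $(0,\sigma I)$, the quantity
$\varepsilon=|h|^2\Sigma_{11}-(A_0)_{22}(\Sigma^{-1})_{22}$ is positive on $\mathcal K$. Map $\mathcal K$ by $(\mu,\Sigma)\mapsto(M\mu,M\Sigma M)$ with $M=\diag(\lambda,1/\lambda,1,\dots,1)$. This preserves volume, $|\Sigma|$ and $\theta^2$. At the image point the logarithm of the integrand is $\lambda^2\varepsilon/2+O(\lambda)$, uniformly on $\mathcal K$. Let $\lambda\to\infty$.
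\end{proof}

From now on the prior is regular. For a sample of size $n\ge n_0$ put
\[
m=\E Y_1,\qquad C=\E Y_1Y_1^\top,\qquad L(y)=\min_v\E[(1-v^\top Y_2)^2\,|\,Y_1=y]\in(0,1].
\]
For $U\in\mathcal U$ the function $h\mapsto\E U(h^\top Y_1)$ is finite and strongly concave, so it has a unique maximizer. For the two-period quadratic investor, optimizing $h_1$ leaves the loss $\E[L(Y_1)(1-h_0^\top Y_1)^2]$. Its unique minimizer is
\begin{equation}\label{two}
h^*=\E[L(Y_1)Y_1Y_1^\top]^{-1}\E[L(Y_1)Y_1],
\end{equation}
and the gains of the optimal strategy are square integrable.

In Lemmas \ref{lem2} and \ref{lem4}--\ref{lem7} we assume statement (c) of Theorem \ref{th3}. Regularity and (c) are preserved by invertible linear transformations of the returns. The first identity below is the condition of Ross (1978).

\begin{lemma}\label{lem2}
If $m\ne0$ and $u^\top m=0$, then, for every constant $L_0$,
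\[
\E[u^\top Y_1\,|\,m^\top C^{-1}Y_1]=0,\qquad \E\big[u^\top Y_1\,(1-h^{*\top}Y_1)\,(L(Y_1)-L_0)\big]=0 .
\]
\end{lemma}

\begin{proof}
The one-period quadratic investor holds $v=C^{-1}m\ne0$. So every vector $h$ on the line in (c) satisfies $u^\top Ch=0$. Let $U'(x)=1-x+\varepsilon\omega(x)$, where $\omega$ is smooth with compact support. For small $\varepsilon$ we have $U\in\mathcal U$. The first-order condition reads $v_\varepsilon=v+\varepsilon C^{-1}\E[Y_1\omega(v_\varepsilon^\top Y_1)]$. Thus $v_\varepsilon\to v$, and multiplying by $u^\top C$ gives $\E[u^\top Y_1\,\omega(v_\varepsilon^\top Y_1)]=0$. Letting $\varepsilon\to0$ proves the first identity. The second follows from \eqref{two} and $u^\top m=u^\top Ch^*=0$.
\end{proof}

We now use the natural parameter $\eta=(w,\Lambda)=(\Sigma^{-1}\mu,\Sigma^{-1})$, for which $\theta^2=w^\top\Sigma w$. Let $\phi_\eta$ be the normal density, $\E_\eta$ the corresponding expectation, and $e^{f}$ the prior density with respect to $dw\,d\Lambda$. The Jacobian is a power of $|\Lambda|$. So we have to show that $f$ is the sum of an affine function of $\eta$ and a function of $(|\Lambda|,\theta^2)$.

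Fix a parameter $\eta_0=(w_0,\Lambda_0)$ with mean $\mu_0$ and covariance matrix $\Sigma_0$. We identify a direction $(\dot w,\dot\Lambda)$ with the polynomial $\dot w^\top y-y^\top\dot\Lambda y/2$, modulo constants, and use the covariance under $\eta_0$ as inner product. For a polynomial $P$ of degree at most two, the gradient of $\eta\mapsto\E_\eta P$ at $\eta_0$ is then $P$ itself. We write $f''$ for the Hessian of $f$ at $\eta_0$.

The function $K(\eta)=\E_{\eta_0}\log(\phi_{\eta_0}/\phi_\eta)$ is strictly convex, with $K(\eta)=|\delta|^2/2+O(|\delta|^3)$ for $\delta=\eta-\eta_0$. For any affine function $l$ and all large $n$, there is a sample of size $n$ whose posterior density is proportional to
\begin{equation}\label{post}
\exp\{f-l-nK\}.
\end{equation}
Indeed, its sufficient statistics have to differ from $n\mu_0$ and $n(\Sigma_0+\mu_0\mu_0^\top)$ by fixed amounts, and such samples exist. Let $\cB$ be a closed ball around $\eta_0$ inside the parameter space. Let $\Pi_n$ be the posterior \eqref{post} conditioned on $\cB$, and let $\Pi_n^0$ have density proportional to $e^{-nK}$ on $\cB$. We write $\Pi[\varphi]=\int\varphi\,d\Pi$.

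\begin{lemma}\label{lem3}
\begin{enumerate}[(a)]
\item Uniformly for $l$ in a bounded set, the posterior mean of $(1+|w|)(1+|\mu|^2+\tr\Sigma)^2\,\mathbf 1_{\{\eta\notin\cB\}}$ is exponentially small in $n$.
\item Under a density proportional to $e^{\psi-nK}$ on $\cB$, the vector $\sqrt n\,\delta$ converges in distribution and in all moments to a standard normal vector, uniformly for $\psi$ in a bounded subset of $C^1(\cB)$.
\item Let $l$ be the first-order Taylor polynomial of $f$ at $\eta_0$. Then, for smooth $\varphi$,
\[
|(\Pi_n-\Pi_n^0)[\varphi]|\le\mathrm{const}\cdot n^{-2}\|\varphi\|_{C^2(\cB)}.
\]
If $\varphi(\eta)=\E_\eta P\;\E_\eta Q+O(|\delta|^3)$, where $P,Q$ have degree at most two and mean zero under $\eta_0$, then $n^2(\Pi_n-\Pi_n^0)[\varphi]\to f''(P,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $(1+|w|)e^{-l}$ are bounded by one finite sum $\sum_ie^{-l_i}$ with affine $l_i$. For a fixed large $n_1$, each $\exp\{f-l_i-n_1K\}$ is an unnormalized posterior, so it integrates $(1+|\mu|^2+\tr\Sigma)^2$. By convexity $K$ is bounded away from zero outside $\cB$, so $e^{-(n-n_1)K}$ is exponentially small there. The normalizing constant of \eqref{post} is bounded below by a negative power of $n$.

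(b) Substitute $x=\sqrt n\,\delta$ and use dominated convergence, with $K\ge\mathrm{const}\cdot|\delta|^2$ on $\cB$.

(c) With $\psi=f-l$ we have
\[
(\Pi_n-\Pi_n^0)[\varphi]=\frac{\Cov_{\Pi_n^0}(\varphi,e^\psi)}{\Pi_n^0[e^\psi]},\qquad e^\psi=1+\tfrac12f''(\delta,\delta)+O(|\delta|^3).
\]
Since $K(\eta_0+\delta)-K(\eta_0-\delta)=O(|\delta|^3)$, the odd moments of $\sqrt n\,\delta$ under $\Pi_n^0$ are $O(n^{-1/2})$. So the linear Taylor term of $\varphi$ contributes $O(n^{-2})$ to the covariance, and by (b) the remainder does too. For the special $\varphi$, the limit is $\Cov(\langle P,x\rangle\langle Q,x\rangle,f''(x,x)/2)=f''(P,Q)$, with $x$ standard normal.
\end{proof}

For fixed vectors $u,v$, let $\partial_u$ be the derivative with respect to $w$ in the direction $u$. Let $\partial_{uv}$ be the derivative with respect to $\Lambda$ in the direction $(uv^\top+vu^\top)/2$.

\begin{lemma}\label{lem4}
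If $u^\top\Lambda^{-1}v=0$, then at every point $(tv,\Lambda)$, $t\in\R$,
\begin{equation}\label{pde}
\partial_u\partial_vf=0,\qquad(\partial_u\partial_{vv}+2\partial_v\partial_{uv})f=0,\qquad\partial_{uv}\partial_{vv}f=0 .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity in $v$ and continuity, it suffices to work at a point $\eta_0$ with $v=w_0\ne0$ and $u\ne0$, $u^\top\mu_0=0$. Take the samples of Lemma \ref{lem3}(c), and write $m_n,C_n,h_n^*$ for the corresponding quantities. Put $\zeta(y)=u^\top y$ and $\ell(y)=w_0^\top(y-\mu_0)$. Under $\eta_0$ these are independent and centered, and $\ell$ has variance $\theta_0^2=w_0^\top\mu_0$.

The reflection $y\mapsto y-2\Sigma_0u\,(u^\top y)/(u^\top\Sigma_0u)$ changes the sign of $\zeta$ and preserves $\ell$ and $\phi_{\eta_0}$. It acts on the parameters as an isometry that preserves $K$, hence also $\Pi_n^0$. This holds for every $u\perp\mu_0$. So under $\Pi_n^0$ the predictive mean is a multiple of $\mu_0$, and the one-period quadratic portfolio is a multiple of $w_0$. By Lemma \ref{lem3}(a) and (c), there are vectors
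\begin{equation}\label{close}
u_n=u+O(n^{-2}),\qquad w_n=w_0+O(n^{-2}),
\end{equation}
such that $u_n^\top m_n=0$ and $w_n$ is a multiple of $C_n^{-1}m_n$.

\emph{One-period investors.} Let $\omega$ be the polynomial for which $\omega(w_0^\top y)$ equals $\ell^2-\theta_0^2$, or the one for which it equals $\ell^3-3\theta_0^2\ell$. By Lemma \ref{lem2}, the polynomial $(u',w')\mapsto\E[u'^\top Y_1\,\omega(w'^\top Y_1)]$ vanishes at $(u_n,w_n)$. Its coefficients converge to those computed under $\eta_0$. The limit has zero gradient at $(u,w_0)$, because $\omega(w_0^\top Y)$ and $\omega'(w_0^\top Y)$ have mean zero under $\eta_0$. By \eqref{close} the value at $(u,w_0)$ is $o(n^{-2})$. Under $\Pi_n^0$ this value is zero by the reflection. Hence
\[
(\Pi_n-\Pi_n^0)\big[\E_\eta\,\zeta\,\omega(w_0^\top Y)\big]=o(n^{-2}).
\]
Gaussian integration by parts gives
\begin{align*}
\E_\eta[\zeta(\ell^2-\theta_0^2)]&=\E_\eta\zeta\;\E_\eta(\ell^2-\theta_0^2)+2\,\E_\eta(\zeta\ell)\,\E_\eta\ell+O(|\delta|^3),\\
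\E_\eta[\zeta(\ell^3-3\theta_0^2\ell)]&=3\,\E_\eta(\zeta\ell)\,\E_\eta(\ell^2-\theta_0^2)+O(|\delta|^3).
\end{align*}
Lemma \ref{lem3}(c) now yields
\begin{equation}\label{one}
f''(\zeta,\ell^2)+2f''(\zeta\ell,\ell)=0,\qquad f''(\zeta\ell,\ell^2)=0 .
\end{equation}

\emph{The two-period investor.} The minimum of $\E_{\eta_0}(1-h^\top Y)^2$ is $L_0=1/(1+\theta_0^2)$. It is attained at $\bar h=L_0w_0$, and $1-\bar h^\top y=L_0(1-\ell(y))$. Define
\[
\lambda_h(\eta)=\E_\eta(1-h^\top Y)^2-L_0,\qquad \Gamma_\Pi(y)=\min_h\Pi[\lambda_h(\eta)\phi_\eta(y)].
\]
For the posterior, $\Gamma$ is the product of $L(y)-L_0$ and the predictive density. We measure errors in the norm of $L^1((1+|y|^2)dy)$.

For measures on $\cB$ the minimizer $h$ is bounded uniformly in $y$. Use the minimizer for $\Pi_n$ as a trial value, and use $\lambda_h\ge-L_0$ in the other direction. Lemma \ref{lem3}(a) then shows that replacing the posterior by $\Pi_n$ changes $\Gamma$ by an exponentially small amount. Moreover, the $C^2(\cB)$-norm of $\eta\mapsto\phi_\eta(y)$ has a Gaussian bound in $y$. By dominated convergence $\Gamma_{\Pi_n}\to0$, and \eqref{two} gives $h_n^*\to\bar h$. By assumption (c), $h_n^*=a_nw_n$ with $a_n\to L_0$.

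The difference $\Gamma_{\Pi_n}(y)-\Gamma_{\Pi_n^0}(y)$ lies between the values of $(\Pi_n-\Pi_n^0)[\lambda_h\phi_\eta(y)]$ at the two minimizers. Both minimizers tend to $\bar h$ for each $y$. The bound in Lemma \ref{lem3}(c) and dominated convergence give
\begin{equation}\label{gamma}
\Gamma_{\Pi_n}(y)-\Gamma_{\Pi_n^0}(y)=(\Pi_n-\Pi_n^0)[\lambda_{\bar h}\phi_\eta(y)]+o(n^{-2})
\end{equation}
in norm. By Lemma \ref{lem2}, \eqref{close} and $\Gamma_{\Pi_n}\to0$, the integral of $\zeta(y)(1-a_nw_0^\top y)\Gamma_{\Pi_n}(y)$ is $o(n^{-2})$. With $\Gamma_{\Pi_n^0}$ it is zero by the reflection. So \eqref{gamma} implies
\[
(\Pi_n-\Pi_n^0)\big[\lambda_{\bar h}\cdot\E_\eta\,\zeta(1-\bar h^\top Y)\big]=o(n^{-2}).
\]
By Lemma \ref{lem3}(c), this means $f''(\zeta(1-\ell),(1-\ell)^2)=0$.

The polynomial $t\mapsto f''(\zeta(\ell+t),(\ell+t)^2)$ has degree at most two, since constants are the zero direction. It has a double zero at $0$ by \eqref{one}, and a zero at $-1$. So it vanishes identically, and we may replace $\ell$ in it by $w_0^\top y$. The direction $(u^\top y)(v^\top y)$ corresponds to $-2\partial_{uv}$, so the three coefficients give \eqref{pde}.
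\end{proof}

\begin{lemma}\label{lem5}
We have $f=F+P$, where $F$ is smooth and depends only on $(|\Lambda|,\theta^2)$, and $P(w,\Lambda)=\alpha(\Lambda)+\beta(\Lambda)^\top w$ is a polynomial with
\begin{equation}\label{null}
\partial_{vv}^2\alpha=0,\qquad\partial_{vv}^2\beta=0,\qquad v^\top\partial_{vv}\beta=0\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
We use three facts about pairs with $u^\top\Sigma v=0$. This relation persists along the line $\Lambda+tvv^\top$. It implies $\partial_{uv}(v^\top\Sigma v)=0$. The corresponding matrices $uv^\top+vu^\top$ span the tangent space of the level set of $|\Lambda|$. We also use that these level sets are connected, as are the ellipsoids $\{v^\top\Sigma v=\mathrm{const}\}$ for $k\ge2$.

Let $\beta(\Lambda)=\nabla_wf(0,\Lambda)$. Integrating the first equation of \eqref{pde} in $t$ shows that $f-\beta^\top w$ has no tangential derivative on the ellipsoids. Hence $f=\beta(\Lambda)^\top w+H(\theta^2,\Lambda)$, where $H$ is continuous, and smooth for $\theta^2>0$.

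At $t=0$, the second equation says that the cubic form $v\mapsto v^\top\partial_{vv}\beta$ is constant on the ellipsoids. It is odd, so it is zero. Differentiating in $v$ gives $u^\top\partial_{vv}\beta=-2v^\top\partial_{uv}\beta$ for all $u,v$. Therefore $u^\top\partial_{vv}^2\beta=-2\partial_{uv}(v^\top\partial_{vv}\beta)=0$.

It also follows that $\beta^\top w$ satisfies the second equation, and hence so does $H(\theta^2,\Lambda)$. Let $H_1$ be the derivative of $H$ in its first argument. By the first two facts, the equation reduces to $\partial_{uv}H_1(q,\cdot)=0$ for each fixed $q>0$. By the third, $H_1$ depends only on $(q,|\Lambda|)$. The same is then true of $H(q,\Lambda)-f(0,\Lambda)$.

At $t=0$, the third equation says that the quartic form $v\mapsto\partial_{vv}^2f(0,\Lambda)$ is constant on the ellipsoids. So it equals $\kappa(\Lambda)(v^\top\Sigma v)^2$ for a smooth $\kappa$. By the first fact we may differentiate the third equation along $vv^\top$. This gives $\partial_{uv}\partial_{vv}^2f(0,\Lambda)=0$, and thus $\partial_{uv}\kappa=0$. Hence $\kappa$ is a function of $D=|\Lambda|$. Choose $\chi$ with $D^2\chi''(D)=\kappa$. Since $|\Lambda+tvv^\top|=D(1+tv^\top\Sigma v)$, the function $\alpha(\Lambda)=f(0,\Lambda)-\chi(|\Lambda|)$ satisfies $\partial_{vv}^2\alpha=0$.

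The symmetric matrices have a basis of the form $v_iv_i^\top$. In these coordinates $\alpha$ and $\beta$ are affine in each variable. They are therefore locally polynomials, and hence polynomials on the connected cone of positive definite matrices.
\end{proof}

It remains to eliminate the nonlinear part of $P$. Let $O_\vartheta$ be the rotation by the angle $\vartheta$ in the plane of the first two coordinates. We say that a function has \emph{angular degree at most $j$} if its value at $(O_\vartheta w,O_\vartheta\Lambda O_\vartheta^\top)$ is a trigonometric polynomial in $\vartheta$ of degree at most $j$, for all $(w,\Lambda)$.

\begin{lemma}\label{lem6}
The sum of $P$ and any affine function has angular degree at most two.
\end{lemma}

\begin{proof}
Call the sum $\bar P$. By \eqref{null}, it is affine along every direction $(cv,vv^\top)$. This polynomial identity extends to complex arguments and is preserved by complex linear changes of coordinates.

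Let $M=\diag(d,1,\dots,1)$ and $\Lambda_{11}\ne0$, and put $v=M\Lambda e_1$. Then
\[
(Mw,M\Lambda M)=(w^\circ,\Lambda^\circ)+\Lambda_{11}^{-1}(w_1v,\,vv^\top),
\]
where $w^\circ=w-w_1\Lambda e_1/\Lambda_{11}$ and $\Lambda^\circ=\Lambda-\Lambda e_1e_1^\top\Lambda/\Lambda_{11}$ do not depend on $d$. So $\bar P(Mw,M\Lambda M)$ is the value of $\bar P+\Lambda_{11}^{-1}(w_1\partial_v+\partial_{vv})\bar P$ at $(w^\circ,\Lambda^\circ)$. This has degree at most two in $d$. By continuity the same holds for $\Lambda_{11}=0$, and it holds for each coordinate. In suitable complex coordinates $O_\vartheta=\diag(e^{i\vartheta},e^{-i\vartheta},1,\dots,1)$, which proves the lemma.
\end{proof}

Now let $\eta_0=(0,I)$. Let $\tilde P$ be $P$ minus its first-order Taylor polynomial at $\eta_0$, and let $P_2(w,\Lambda-I)$ be its quadratic Taylor term. At this point the limit in Lemma \ref{lem3}(b) is a pair $(x,\Delta)$. Here $x\sim\mathcal N_k(0,I)$, and $\Delta$ is an independent centered Gaussian symmetric matrix with $\E[\tr(M\Delta)\tr(N\Delta)]=2\tr(MN)$ for symmetric $M,N$. Put $z=e_1+ie_2$, so that $z^\top z=0$. No complex conjugation is used below.

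\begin{lemma}\label{lem7}
For any decomposition $f=F+P$ as in Lemma \ref{lem5}:
\begin{enumerate}[(a)]
\item $\E[(z^\top\Delta z)^2P_2(x,\Delta)^2]=0$.
\item If $\tilde P$ has angular degree at most one, then $\E[(z^\top x)(z^\top\Delta z)P_2(x,\Delta)^3]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_n^*$ have density proportional to $e^{F-nK}$ on $\cB$. It is invariant under all orthogonal transformations of the returns. By \eqref{post}, for large $n$ and $|\tau|\le1$ there are samples with posterior proportional to $\exp\{F+\tilde P+\tau^\top w-nK\}$. Let $m_n(\tau)$ be the predictive mean. By Lemma \ref{lem3}(a) we may ignore the complement of $\cB$ in all asymptotic statements below. The domination in its proof also shows that the predictive moments up to order four are continuously differentiable in $\tau$.

\emph{A sample with predictive mean zero.} We have $\Pi_n^*[\mu]=0$ and $n^{3/2}\Pi_n^*[\mu(e^{\tilde P}-1)]\to\E[xP_2(x,\Delta)]=0$. Thus $m_n(0)=o(n^{-3/2})$. The Jacobian of $m_n$ is the posterior covariance of $\mu$ and $w$, which is $n^{-1}(I+o(1))$ uniformly in $\tau$. So $\tau\mapsto\tau-nm_n(\tau)$ is a contraction of the unit ball for large $n$. Its fixed point satisfies $m_n(\tau_n)=0$ and $\tau_n=o(n^{-1/2})$. Near $\tau_n$, the map $m_n$ is a diffeomorphism.

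From now on $\E$ and $C$ refer to the sample with $\tau=\tau_n$. Given $v\ne0$ and $u$ with $u^\top Cv=0$, apply Lemma \ref{lem2} to the samples with $m_n(\tau)=\varepsilon Cv$, and let $\varepsilon\to0$. This gives $\E[(u^\top Y_1)(v^\top Y_1)^j]=0$ for $j=2,3$. So the third and fourth moments of $v^\top Y_1$ are constant on the ellipsoid $v^\top Cv=1$. Hence
\begin{equation}\label{ell}
\E(v^\top Y_1)^3=0,\qquad\E(v^\top Y_1)^4=\kappa_n\{\E(v^\top Y_1)^2\}^2,
\end{equation}
with $\kappa_n\to3$. These polynomial identities also hold for $v=z$.

\emph{Expansion of the moments.} Put $\varphi_j(\eta)=\E_\eta(z^\top Y)^j$ and $P_n=\tilde P+\tau_n^\top w$. Up to exponentially small terms,
\[
\E(z^\top Y_1)^j=\Pi_n^*[\varphi_je^{P_n}]\big/\Pi_n^*[e^{P_n}],
\]
and the denominator tends to one. With $a=z^\top\mu$ and $\sigma=z^\top\Sigma z$, we have $\varphi_2=\sigma+a^2$, $\varphi_3=3a\sigma+a^3$ and $\varphi_4=3\sigma^2+6a^2\sigma+a^4$. By Lemma \ref{lem3}(b), under $\Pi_n^*$,
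\[
\big(nP_n,\ \sqrt n\,\varphi_2,\ n\varphi_3,\ n\varphi_4\big)\longrightarrow\big(P_2(x,\Delta),\ -z^\top\Delta z,\ -3(z^\top x)(z^\top\Delta z),\ 3(z^\top\Delta z)^2\big)
\]
jointly in distribution and in all moments.

The rotation $O_\vartheta$ multiplies $\varphi_j$ by $e^{ij\vartheta}$. Averaging over $\vartheta$ shows that $\Pi_n^*[\varphi_j\Psi]=0$ whenever $\Psi$ has angular degree less than $j$. With Lemma \ref{lem6} we obtain
\begin{align*}
n^{3/2}\,\Pi_n^*[\varphi_2e^{P_n}]&=n^{3/2}\,\Pi_n^*[\varphi_2(e^{P_n}-1)]\to-\E[(z^\top\Delta z)P_2]=0,\\
n^3\,\Pi_n^*[\varphi_4e^{P_n}]&=n^3\,\Pi_n^*[\varphi_4(e^{P_n}-1-P_n)]\to\tfrac32\,\E[(z^\top\Delta z)^2P_2^2].
\end{align*}
The second identity in \eqref{ell} now gives (a). In case (b), $P_n$ has angular degree at most one and $P_n^2$ at most two. Therefore
\[
n^4\,\Pi_n^*[\varphi_3e^{P_n}]=n^4\,\Pi_n^*\big[\varphi_3(e^{P_n}-1-P_n-\tfrac12P_n^2)\big]\to-\tfrac12\,\E[(z^\top x)(z^\top\Delta z)P_2^3],
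\]
and the first identity in \eqref{ell} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Theorem \ref{th1} shows that (a) implies (b). Since the optimal initial holdings in (c) are unique, (b) implies (c). Assume (c), and write $f=F+P$ as in Lemma \ref{lem5}.

\emph{Step 1: a quadratic identity.} Gaussian integration by parts gives $\E[(z^\top\Delta z)\Psi]=2\E[\partial_{zz}\Psi]$ for polynomials $\Psi(x,\Delta)$. We have $\partial_{zz}(z^\top\Delta z)=(z^\top z)^2=0$, and $\partial_{zz}^2P_2=0$ by \eqref{null}. Lemma \ref{lem7}(a) thus becomes $8\,\E(\partial_{zz}P_2)^2=0$.

Let $J_v(\Lambda)$ be the symmetric gradient of $\partial_{vv}\alpha$, and let $\beta_v(\Lambda)=\partial_{vv}\beta(\Lambda)$. Then $\partial_{zz}P_2=\tr(J_z(I)\Delta)+\beta_z(I)^\top x$. Hence
\begin{equation}\label{quad}
2\tr\{(\Lambda J_v(\Lambda))^2\}+\beta_v(\Lambda)^\top\Lambda\,\beta_v(\Lambda)=0
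\end{equation}
for $\Lambda=I$ and $v=z$. Passing to the returns $M^\top Y$ replaces $P(w,\Lambda)$ by $P(Mw,M\Lambda M^\top)$. So \eqref{quad} holds for $\Lambda=MM^\top$ and $v=Mz$ whenever $M$ is real and invertible. By continuity it holds for singular real $M$ too.

\emph{Step 2: only determinantal terms remain.} Fix any orthonormal basis and take $M=\diag(\sqrt{t_1},0,\sqrt{t_3},\dots,\sqrt{t_k})$, with all the $t_i$ shown positive. Then $v=\sqrt{t_1}e_1$ is real and $\Lambda$ is positive semidefinite. Both terms of \eqref{quad} are now sums of real squares. It follows that
\[
\Lambda^{1/2}J_{e_1}(\Lambda)\Lambda^{1/2}=0,\qquad\Lambda^{1/2}\beta_{e_1}(\Lambda)=0 .
\]
Regard $\alpha$ and the components $\beta^{(j)}$ of $\beta$ as functions of $\Lambda=\diag(t_1,\dots,t_k)$. We have shown that $\partial^2\alpha/\partial t_1\partial t_j=0$ and $\partial\beta^{(j)}/\partial t_1=0$ on $\{t_2=0\}$, for $j\ne2$. Permuting the basis, we find that on each hyperplane $\{t_r=0\}$ the function $\alpha$ is affine and $\beta^{(j)}$ is constant for $j\ne r$.

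By \eqref{null}, these functions are affine in each $t_i$, and $\beta^{(j)}$ does not depend on $t_j$. So the only possible non-affine monomial of $\alpha$ is $\prod_it_i$, and the only possible non-constant monomial of $\beta^{(j)}$ is $\prod_{i\ne j}t_i$. Let $\alpha_1$ be the first-order Taylor polynomial of $\alpha$ at $0$. Then
\[
\frac{\alpha(\Lambda)-\alpha_1(\Lambda)}{|\Lambda|}\qquad\text{and}\qquad\frac{\Lambda(\beta(\Lambda)-\beta(0))}{|\Lambda|}
\]
are constant on the positive diagonal matrices. Every positive definite matrix is diagonal in some orthonormal basis, together with $I$. Both expressions are therefore constant on the whole cone, and
\[
P=\text{(affine function)}+c_*|\Lambda|+|\Lambda|\,c^\top\Lambda^{-1}w\qquad\text{with }c_*\in\R,\ c\in\R^k .
\]

\emph{Step 3: $c=0$.} Move $c_*|\Lambda|$ into $F$. Then $\tilde P=c^\top(|\Lambda|\Lambda^{-1}-I)w$ has angular degree at most one. Moreover $P_2=\rho^\top x$ with $\rho=(\tr\Delta)c-\Delta c$. Integrating first over $x$, and then by parts with $\partial_{zz}\rho=-(c^\top z)z$, we get
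\[
\E[(z^\top x)(z^\top\Delta z)P_2^3]=3\,\E[(z^\top\Delta z)\,|\rho|^2\,\rho^\top z]=-12\,(c^\top z)\,\E(\rho^\top z)^2 .
\]
Here $\rho^\top z=\tr(N\Delta)$ with $N=(c^\top z)I-(cz^\top+zc^\top)/2$, so that
\[
\E(\rho^\top z)^2=2\tr N^2=(2k-3)(c^\top z)^2 .
\]
Lemma \ref{lem7}(b) gives $c^\top z=0$. Since $c$ is real, its first two components vanish. The order of the coordinates is arbitrary, so $c=0$.

Thus $\pi$ has the form \eqref{prior} with a symmetric matrix $B$. If $B$ had a negative eigenvalue, so would $A_0$ for samples close to zero. By Lemma \ref{lem1} the posterior would be improper, contrary to regularity. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
By Theorem \ref{th3} and Lemma \ref{lem1}, we have $\E[\exp(-\gamma h_t^\top Y_{t+1})|\cF_t]=\infty$ on $\{h_t\ne0\}$. Apply this at the last time $t$ at which the event has positive probability.
\end{proof}

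\begin{proof}[Proof of Corollary \ref{cor}]
(a) By Theorem \ref{th3}, $\log\{\pi_1(\mu)/\pi_1(-\mu)\}=2b^\top\Sigma^{-1}\mu$ for all $\Sigma$, so $b=0$. Hence $\pi_1(\mu)/\pi_1(0)=g(|\Sigma|,\theta^2)/g(|\Sigma|,0)$. Since $k\ge2$, for every $\mu\ne0$ there is a $\Sigma$ with $|\Sigma|=\theta^2=1$. So $\pi_1$ is constant away from zero, and by continuity everywhere. (b) Evaluate \eqref{prior} at $\mu=0$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ball, J.\,M., J.\,C. Currie and P.\,J. Olver (1981): Null Lagrangians, weak continuity, and variational problems of arbitrary order. \emph{Journal of Functional Analysis} 41, 135--174.
\item Bauder, D., T. Bodnar, N. Parolya and W. Schmid (2017): Bayesian inference of the multi-period optimal portfolio for an exponential utility. arXiv:1705.06533.
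\item Bismuth, A., O. Gu\'eant and J. Pu (2019): Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty. \emph{Mathematics and Financial Economics} 13; arXiv:1611.07843.
\item Brandt, M.\,W., A. Goyal, P. Santa-Clara and J.\,R. Stroud (2005): A simulation approach to dynamic portfolio choice with an application to learning about return predictability. \emph{Review of Financial Studies} 18, 831--873.
\item Brennan, M.\,J. (1998): The role of learning in dynamic portfolio decisions. \emph{European Finance Review} 1, 295--306.
\item Cass, D. and J.\,E. Stiglitz (1970): The structure of investor preferences and asset returns, and separability in portfolio allocation. \emph{Journal of Economic Theory} 2, 122--160.
\item Chamberlain, G. (1983): A characterization of the distributions that imply mean-variance utility functions. \emph{Journal of Economic Theory} 29, 185--201.
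\item Chamberlain, G. (1988): Asset pricing in multiperiod securities markets. \emph{Econometrica} 56, 1283--1300.
\item Croessmann, R. (2016): A Sharpe ratio neutral prior for Bayesian portfolio selection. Working paper, Ludwig-Maximilians-University Munich.
\item De Franco, C., J. Nicolle and H. Pham (2018): Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893.
\item Diaconis, P. and D. Ylvisaker (1979): Conjugate priors for exponential families. \emph{Annals of Statistics} 7, 269--281.
\item Geweke, J. (2001): A note on some limitations of CRRA utility. \emph{Economics Letters} 71, 341--345.
\item Karatzas, I. and X. Zhao (2001): Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}, Cambridge University Press, 632--669.
\item Klein, R.\,W. and V.\,S. Bawa (1976): The effect of estimation risk on optimal portfolio choice. \emph{Journal of Financial Economics} 3, 215--231.
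\item Merton, R.\,C. (1973): An intertemporal capital asset pricing model. \emph{Econometrica} 41, 867--887.
\item Ross, S.\,A. (1978): Mutual fund separation in financial theory: the separating distributions. \emph{Journal of Economic Theory} 17, 254--286.
\item Schachermayer, W., M. S\^{\i}rbu and E. Taflin (2009): In which financial markets do mutual fund theorems hold true? \emph{Finance and Stochastics} 13, 49--77.
\item Tobin, J. (1958): Liquidity preference as behavior towards risk. \emph{Review of Economic Studies} 25, 65--86.
\end{list}}

\end{document}
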